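\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}
\newcommand{\ep}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}

\title{Sparse principal component analysis for strongly mixing time series: the square-root barrier is statistical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an $s$-sparse leading eigenvector from $n$ observations of a $p$-dimensional stationary process.
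For independent data, $s$ can be almost as large as $n$, and the familiar restriction $s\lesssim\sqrt n$ concerns only fast algorithms.
We show that under $\alpha$-mixing a square-root barrier binds every estimator.
Let $\alpha(l)\le l^{-a}$, $\log p\sim\kappa a(\log n)^2/(2\log2)$ with $0<\kappa<1$, and $n_*=n^{\sqrt{1-\kappa}}$.
In the spiked covariance model with $s=n^\gamma$, $0<\gamma\le1/6$, the minimax squared error is $n^{o(1)}s/n_*$ if $s^2<n_*$.
If $s^2>n_*$, no estimator is even correlated with the eigenvector in the worst case.
An estimator with nearly linear running time attains both the rate and the threshold.
The lower bound rests on a new strongly mixing sequence of vectors over a finite field, $T$ consecutive terms of which span only $O(\log^2T)$ dimensions.
The barrier is absent under $\beta$-mixing, and also when a rough location of the eigenvector is known.
\end{abstract}

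\section{Introduction.}
Principal component analysis (PCA) summarizes a covariance matrix by its leading eigenvectors.
When the dimension $p$ is much larger than the sample size $n$, these can be estimated only under structural assumptions.
The usual one is that the leading eigenvector has at most $s$ nonzero entries.

For independent observations the theory has two thresholds.
Johnstone and Lu (2009) proposed to screen coordinates by their sample variances, which works for $s$ up to about $\sqrt n$, and Ma (2013) refined the resulting estimate by iterative thresholding.
Birnbaum et al.\ (2013), Cai et al.\ (2013) and Vu and Lei (2013) determined the minimax squared error.
It is $s/n$ up to a logarithm, so that estimation is possible for $s$ up to about $n$.
Berthet and Rigollet (2013) and Wang et al.\ (2016) used the planted clique conjecture to give evidence that fast algorithms fail between the two thresholds.

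For time series, Basu and Michailidis (2015) and Wong et al.\ (2020) developed deviation inequalities for sparse estimation, the latter using the Bernstein inequality of Merlev\`ede et al.\ (2011).
Fujimori et al.\ (2021), whose paper is our starting point, obtained oracle inequalities for penalized PCA.
They treat $\alpha$-mixing processes that are Gaussian and sub-Weibull processes that are $\beta$-mixing, and they optimize over a given ball around the true parameter.
More recently, Xu et al.\ (2026) studied robust covariance estimation under geometrically decaying functional dependence, and Dedecker et al.\ (2026) proved maximal inequalities under geometric $\alpha$-mixing.
For polynomial $\alpha$-mixing, Lovas and Tukora (2026) bounded the deviation probability of the median-of-means by a power of $n$.
With a union bound, this covers only polynomially large $p$.

These results leave open whether Gaussianity, $\beta$-mixing and the given ball are technical conveniences.
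In this paper we show that without them the problem changes in kind.
Under polynomial $\alpha$-mixing we determine the minimax rate, which has the form $s/n_*$ for an explicit effective sample size $n_*$ (Theorem \ref{thm:rate}).
By analogy with independent data, one would expect consistency up to $s\approx n_*$.
Our main result, Theorem \ref{thm:main}, shows that for $s\le n^{1/6}$ estimation collapses already at $s\approx\sqrt{n_*}$.
There the risk jumps from about $1/s$ to its largest possible value.
Variance screening thus reaches the information-theoretic limit, and no computational hypothesis is involved.
The constant $1/6$ comes from our construction, and we do not determine the threshold for all larger $s$.

\subsection{Notation.}
We write $\|\cdot\|_q$ for the $l_q$-norm of a vector and for the $L^q$-norm of a random variable.
The standard basis vectors are $\bm e_j$, and $\med$ is a sample median.
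The letters $c,C$ stand for positive constants that do not depend on $n$.
A quantity is called \emph{negligible} if it is $O(n^{-B})$ for every $B$.

Section \ref{sec:2} sets up the problem.
Section \ref{sec:3} gives the estimator and the minimax rate, and Section \ref{sec:4} gives the barrier.
Section \ref{sec:5} examines the role of the assumptions.
All proofs are in Section \ref{sec:6}.

\section{Preliminaries.}\label{sec:2}
\subsection{Model setups.}
We observe $\bm X_1,\dots,\bm X_n$ from a centered, strictly stationary process in $\mathbb R^p$.
Let $\Sigma_0=E[\bm X_t\bm X_t^\top]$, let $\bm v$ be its leading unit eigenvector, and let $S$ be the support of $\bm v$.

\begin{defi}
For $\sigma$-fields $\mathcal A,\mathcal B$, put
\[
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,\qquad
\rho(\mathcal A,\mathcal B)=\sup|\mathrm{Corr}(F,G)|,
\]
where $F\in L^2(\mathcal A)$ and $G\in L^2(\mathcal B)$.
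Let $\beta(\mathcal A,\mathcal B)$ be the total variation distance between the joint law and the product of the marginals.
The coefficients $\alpha(l),\rho(l),\beta(l)$ of the process are obtained with $\mathcal A=\sigma(\bm X_t,t\le0)$ and $\mathcal B=\sigma(\bm X_t,t\ge l)$.
\end{defi}

Fix constants $r>4$, $a>r/(r-4)$ and $M\ge4\sqrt r$.

\begin{assumption}\label{as:1}
\begin{itemize}
\item[(i)] $\alpha(l)\le l^{-a}$ for all $l\ge1$.
\item[(ii)] $\|\bm u^\top\bm X_t\|_r\le M$ for every unit vector $\bm u$.
\item[(iii)] The two largest eigenvalues of $\Sigma_0$ differ by at least $1$, and $|S|\le s$.
\end{itemize}
\end{assumption}

Let $\cG$ be the class of such processes.
The \emph{spiked class} $\cS\subset\cG$ consists of those with $\Sigma_0=I_p+\theta\bm v\bm v^\top$ for some $\theta\ge1$.
The following asymptotic regime is in force throughout.

\begin{assumption}\label{as:2}
We have $s\ge2$, and there are constants $\kappa>0$ and $\gamma\in[0,1)$ such that
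\[
s=n^{\gamma+o(1)},\qquad \log p=(\kappa+o(1))D_n,\qquad D_n:=\frac{a(\log n)^2}{2\log2}.
\]
\end{assumption}

\subsection{Risk functions.}
The loss of a unit vector $\bm u$ is $\ell(\bm u)=1-(\bm u^\top\bm v)^2$.
The minimax risk over a class $\mathcal P$ is
\[
\cR(\mathcal P)=\inf\Bigl\{x:\ \sup_{P\in\mathcal P}P(\ell(\hat{\bm v})>x)\le\tfrac14\text{ for some estimator }\hat{\bm v}\Bigr\}.
\]

Our estimators use block covariances.
Given $\vartheta\in(0,1)$, let $m=\lfloor n^\vartheta\rfloor$, and let $K=2^L$ be the largest power of two with $2Km\le n$.
For $1\le i\le K$, the $i$-th block consists of the times $2(i-1)m<t\le(2i-1)m$.
Let $\hat\Sigma_i$ be the average of $\bm X_t\bm X_t^\top$ over this block, and let $W_i=\hat\Sigma_i-\Sigma_0$.

For unit vectors $\bm u,\bm u'$, the inequality of Davydov (1968) bounds the lag-$l$ autocovariance of $(\bm u^\top\bm X_t)(\bm u'^\top\bm X_t)$ by $CM^4\alpha(l)^{1-4/r}$, which is summable.
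Hence there is a constant $C_0=C_0(a,r,M)$ such that
\begin{equation}\label{eq:var}
\|\bm u^\top W_i\bm u'\|_2\le\ep\tau,\qquad \ep:=\frac1{30},\quad\tau:=\frac{C_0}{\sqrt m}.
\end{equation}

\section{Median-type estimator for $\alpha$-mixing process.}\label{sec:3}
We use a median-of-means version of the procedures of Johnstone and Lu (2009) and Ma (2013).

\begin{defi}\label{def:est}
Let $\Psi(\bm u)_j=\med_i(\hat\Sigma_i\bm u)_j-u_j$.
Let $\mathcal T_b$ delete the entries of a vector whose absolute value is at most $b$, and then normalize the result.
Choose $j_0$ to maximize $\med_i(\hat\Sigma_i)_{jj}$.
Start from $\bm u_0=\mathcal T_\tau\Psi(\bm e_{j_0})$ and $r_0=3s\tau$, and iterate
\[
b_t=\tau(1+\sqrt s\,r_t),\qquad \bm u_{t+1}=\mathcal T_{b_t}\Psi(\bm u_t),\qquad r_{t+1}=3\sqrt s\,b_t.
\]
The estimator is $\hat{\bm v}=\bm u_{\lceil\log n\rceil}$.
It takes $O(np\log n)$ operations.
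\end{defi}

\begin{thm}\label{thm:rate}
Suppose that $\kappa+4\gamma^2<1$. Then
\[
\cR(\cS)=n^{o(1)}\,\frac{s}{n_*},\qquad n_*:=n^{\sqrt{1-\kappa}}.
\]
For each $\vartheta\in(2\gamma,\sqrt{1-\kappa})$, the estimator of Definition \ref{def:est} satisfies $\ell(\hat{\bm v})\le Csn^{-\vartheta}$ with probability tending to one, uniformly over $\cS$.
\end{thm}

The hypothesis says that $s^2$ is of smaller polynomial order than $n_*$.
It is needed for the screening step.
For independent data, exhaustive search removes such a hypothesis.
The next section shows that here nothing removes it.

\section{Square-root barrier for $\alpha$-mixing process.}\label{sec:4}
\begin{thm}\label{thm:main}
Suppose that $\gamma>0$ and $\kappa+4\min(\gamma,1/6)^2>1$.
For all large $n$ and every unit-vector estimator $\hat{\bm v}$, there is a process in $\cS$ under which
\[
E(\hat{\bm v}^\top\bm v)^2\le\frac2n.
\]
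The process can be taken sub-Gaussian, with $Ee^{\bm u^\top\bm X_t}\le e^{5\|\bm u\|_2^2/2}$ for all $\bm u$.
\end{thm}

Theorems \ref{thm:rate} and \ref{thm:main} give the following phase diagram.

\begin{cor}\label{cor:phase}
Suppose that $\gamma>0$, and that either $\gamma\le1/6$ or $\kappa>8/9$. Then
\[
\cR(\cS)=\begin{cases}
n^{\gamma-\sqrt{1-\kappa}+o(1)},&\kappa+4\gamma^2<1,\\
1-o(1),&\kappa+4\gamma^2>1.
\end{cases}
\]
\end{cor}

The corollary covers every $\kappa$ when $\gamma\le1/6$, and every $\gamma$ when $\kappa>8/9$.
In this range the statistical and computational thresholds coincide.
The transition is discontinuous, since the exponent of the risk tends to $-\gamma$ as the boundary is approached from inside.

\begin{rem}
The proof hides the true support among decoys.
These are sets of coordinates that share a factor during the observation period, but not forever.
Mixing forces decoys to become rarer with each doubling of their lifetime, from the time scale on which they can first be recognized.
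Against independent noise, a decoy is recognized through its correlations after about $s$ observations.
We construct mixing noise in which chance agreements between coordinates last far longer than this.
The only remaining trace of a decoy is an excess variance of order $1/s$ in each coordinate, and detecting it takes $s^2$ observations.
\end{rem}

\section{Other classes of processes.}\label{sec:5}
Outside the spiked class, even the excess variance can be absent.

\begin{thm}\label{thm:gen}
If $\kappa>8/9$ and $s\to\infty$, however slowly, the conclusion of Theorem \ref{thm:main} holds with $\cG$ in place of $\cS$.
If $2\kappa+4\gamma^2<1$, then $\cR(\cG)\to0$.
\end{thm}

Thus for $8/9<\kappa<1$ and slowly growing $s$, the spiked problem is solvable and the general one is not.
For independent Gaussian data the two have the same minimax rate.

Finally, the barrier disappears under $\beta$-mixing, and also under a localization of the kind assumed by Fujimori et al.\ (2021).

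\begin{prop}\label{prop:other}
\begin{itemize}
\item[(i)] For all $\kappa>0$ and $\gamma<1$, the minimax risk over the processes in $\cG$ with $\beta(l)\le l^{-a}$ tends to zero.
\item[(ii)] Let $\kappa<1$, and let $\bm u$ be a known unit vector.
Over the processes in $\cS$ with $|\bm u^\top\bm v|\ge1/2$, the minimax risk is at most $n^{o(1)}s/n_*$.
\end{itemize}
\end{prop}

\section{Proofs.}\label{sec:6}
Subsections \ref{sub:1} and \ref{sub:2} state the tools for the upper and lower bounds.
They are proved in Subsections \ref{sub:3} and \ref{sub:4}, and applied in Subsection \ref{sub:5}.

\subsection{Technical results for the upper bounds.}\label{sub:1}
The first lemma is a quantitative version of an observation of Bradley (1990), that $\alpha$-mixing is $\rho$-mixing outside small sets.

\begin{lem}\label{lem:groth}
Let $\mathcal A,\mathcal B$ be finite $\sigma$-fields, and let $\delta\in(0,1)$.
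There are $A\in\mathcal A$ and $B\in\mathcal B$, each of probability at least $1-\delta$, such that
\[
|\Cov(F,G)|\le8\delta^{-1}\alpha(\mathcal A,\mathcal B)\|F\|_2\|G\|_2
\]
for all $F\in L^2(\mathcal A)$ vanishing off $A$ and all $G\in L^2(\mathcal B)$ vanishing off $B$.
\end{lem}

\begin{lem}\label{lem:count}
Suppose that $\alpha(l)\le l^{-a}$.
For $i\le K$ and $j\le N$, let $Y_{ij}\in\{0,1\}$ be a function of the $i$-th block with $EY_{ij}\le\ep$.
If $\limsup(\log N)/D_n<1-\vartheta^2$, then, uniformly over such arrays,
\[
P\Bigl(\max_{j\le N}\sum_{i\le K}Y_{ij}\le7\ep K\Bigr)\to1.
\]
\end{lem}

The proof uses a Cantor-type arrangement of blocks, as in Merlev\`ede et al.\ (2011), and a dyadic moment recursion of the kind used for $\rho$-mixing sums by Shao (1995).

\subsection{Technical results for the lower bounds.}\label{sub:2}
\paragraph{A mixing sequence of low rank.}
Let $R\ge2$ and $d>2R$ be integers.
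Let $\mathcal N$ be a countable set, whose elements we call \emph{particles}.
A \emph{stack} is a list $(\bm b_1,\dots,\bm b_d)$ of vectors in $\mathbb F_3^{\mathcal N}$.
At time $t$ it is updated as follows, with all draws independent.
\begin{enumerate}
\item Draw a uniform vector $\bm\eta_t\in\mathbb F_3^{\mathcal N}$, and put $\bm b_{d+1}=\bm\eta_t$.
\item Draw a depth $k=k_t\le d+1$ with $P(k_t>2R+j)=(2/3)^{j/R}$ for $0\le j\le d-2R$.
\item Draw $(c_1,\dots,c_k)\in\mathbb F_3^k$ uniformly subject to $c_k\ne0$, and put $\bm\xi_t=\sum_{i\le k}c_i\bm b_i$.
\item Remove $\bm b_k$, put $\bm\xi_t$ in front, and keep the first $d$ entries.
\end{enumerate}
The depths and coefficients form the \emph{environment}.
For each value of the environment, a step is a surjective linear map of $(\bm b_1,\dots,\bm b_{d+1})$, so it preserves the uniform law of the stack.
We take the stationary version in which every stack is uniform given the whole environment.
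Put $\delta=P(k_t=d+1)$.

\begin{lem}\label{lem:rank}
\begin{itemize}
\item[(i)] Each $\bm\xi_t$ is uniform.
Given the environment, the sequences $(\xi_{t\iota})_{t\in\mathbb Z}$, $\iota\in\mathcal N$, are i.i.d.
The restriction of each to a finite interval $J$ is uniform on a linear subspace of dimension at most $d+\#\{t\in J:k_t=d+1\}$.
\item[(ii)] The process $(\bm\xi_t)$ satisfies $\rho(1)\le2d^23^{-R/2}$.
\item[(iii)] It also satisfies $\alpha(l)\le6^de^{-\delta l/4}$.
\end{itemize}
\end{lem}

\paragraph{Decoys.}
Fix $\vartheta\in(0,1)$ with $1-\vartheta^2<\kappa$, and integers $T=n^{\vartheta+o(1)}$.
Choose $a'\in(a,1.1a)$ with $a'(1-\vartheta^2)<a\kappa$.
Put $\Phi(t)=a'(\log t)^2/(2\log2)$ and
\[
\nu_t=\lceil ne^{\Phi(n)-\Phi(t)}\rceil\quad(T<t\le n),\qquad \nu_t=0\quad\text{otherwise},
\]
\[
\bar\nu_b=\sum_{t\ge b}\nu_t,\qquad \varpi=\frac s{4p},\qquad w=2\varpi\sum_tt\nu_t.
\]
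By the choice of $a'$, the number $w$ is negligible.
To each finite interval $I\subset\mathbb Z$ attach $\nu_{|I|}$ \emph{groups}, which are alive during $I$.
A \emph{ticket} is a group together with a sign.

Fix $\bm\beta\in\mathbb R^p$, and call $j$ a \emph{background} coordinate if $\beta_j=0$.
Each background coordinate divides $\mathbb Z$ into segments by an independent stationary renewal process.
At the start of a segment, it takes each ticket born at that time with probability
\[
q=\frac{\varpi}{(1-w)/n+2\varpi\bar\nu_1}\le2n\varpi,
\]
and the segment is then the lifetime of that ticket.
With the remaining probability the segment is \emph{private}, and its length is geometric with mean $n$.
Different coordinates may hold the same ticket.

The mean segment length is $q/\varpi$.
Hence each live ticket is held with probability $\varpi$, and some ticket is held with probability $w$.
For $b\le T$ and large $n$,
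\begin{equation}\label{eq:private}
P(\text{the segment containing $0$ is private and starts at }1-b)=\frac{1-w}n\Bigl(1-\frac1n\Bigr)^{b-1}\ge\frac1{4n}.
\end{equation}
The same formula holds with ``ends at $b-1$''.

Let $Z_{tj}$ be i.i.d.\ $N(0,1)$, let $0<\mu\le1/2$, and let $2/3\le\sigma_0^2\le1$.
In \emph{Model I}, the $f_t$ are i.i.d.\ uniform signs.
In \emph{Model II}, we use the process $(\bm\xi_t)$ with
\[
R=\lceil2a'\log_3T\rceil,\qquad d=2R+\lceil R\log T/\log(3/2)\rceil,
\]
so that $2/(3T)\le\delta\le1/T$.
We identify $\mathbb F_3$ with $\{-1,0,1\}$ and put $f_t^\iota=\sqrt{3/2}\,\xi_{t\iota}$.
There is one particle $0$ for the signal, one particle $o$ for each group, and a separate particle $\iota$ for each private segment.
The segments, the factors and the $Z_{tj}$ are independent.
The observation $X_{tj}$ is defined by the following table.
\begin{center}
\begin{tabular}{lccc}
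\hline
&$\beta_j\ne0$&ticket $(o,\pm)$&private segment\\ \hline
Model I&$\beta_jf_t+Z_{tj}$&$\pm\mu f_t+Z_{tj}$&$\sigma_0Z_{tj}$\\
Model II&$\beta_jf^0_t+Z_{tj}$&$\pm\mu f^o_t+Z_{tj}$&$\mu f^\iota_t+\sigma_0Z_{tj}$\\ \hline
\end{tabular}
\end{center}

Both processes are centered and strictly stationary.
At a fixed time, the factor terms of the background coordinates have independent uniform signs, also given their absolute values and the signal.
So each background coordinate is uncorrelated with all other coordinates.
Every factor has variance one and satisfies $Ee^{xf}\le e^{x^2/2}$.
Hence, if $\|\bm\beta\|_2^2\le4$, then $Ee^{\bm u^\top\bm X_t}\le e^{5\|\bm u\|_2^2/2}$, which implies Assumption \ref{as:1}(ii).

\begin{prop}\label{prop:mix}
Suppose that $T(1-\sigma_0^2)^2=O(1)$.
In Model I suppose also that $T\mu^2=O(1)$, and in Model II that $\vartheta\le1/3$.
Then, for all large $n$ and every $\bm\beta$, the process $(\bm X_t)$ satisfies $\alpha(l)\le l^{-a}$ for all $l\ge1$.
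\end{prop}

\subsection{Proofs for Subsection \ref{sub:1}.}\label{sub:3}
\begin{proof}[Proof of Lemma \ref{lem:groth}]
Write $\alpha=\alpha(\mathcal A,\mathcal B)$.
The covariance has norm at most $4\alpha$ as a bilinear form on $L^\infty(\mathcal A)\times L^\infty(\mathcal B)$.
By Grothendieck's factorization theorem, whose constant is less than $2$ (Pisier, 2012, Section 2), there are probability measures $Q,Q'$ on the atoms such that
\[
|\Cov(F,G)|\le8\alpha\|F\|_{L^2(Q)}\|G\|_{L^2(Q')}.
\]
Let $A$ be the union of the atoms $x$ with $Q(x)\le P(x)/\delta$, and define $B$ likewise.
Then $P(A^c),P(B^c)\le\delta$, and the inequality follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
For $1\le k\le L$, consider each dyadic interval $I$ of $2^k$ block indices, with halves $I',I''$.
Delete the last $\lfloor\ep2^k/L\rfloor$ indices of $I'$.
In all, at most $\ep K$ indices are deleted.
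Let $\mathcal F_I$ be generated by the $Y_{ij}$ with $j\le N$ and $i\in I$ not deleted.
The times underlying $\mathcal F_{I'}$ and $\mathcal F_{I''}$ are at least $\ep m2^k/L$ apart.
Lemma \ref{lem:groth} with $\delta=L^{-2}$ gives events $E_{I'},E_{I''}$, which do not depend on $j$, and the constant
\[
\rho_k=8L^2(\ep m2^k/L)^{-a}\in[n^{-a},n^{-a\vartheta/2}].
\]

Fix $j$.
Put $S_{\{i\}}=Y_{ij}$, or $0$ if $i$ is deleted.
Define recursively $S_I=U+U'$, where $U=1_{E_{I'}}S_{I'}$ and $U'=1_{E_{I''}}S_{I''}$.
Writing $S^*$ for the value at the root, we have
\[
\sum_iY_{ij}\le S^*+\ep K+\sum_I|I|1_{E_I^c}.
\]
The last sum does not depend on $j$ and has mean at most $K/L$.
So it is at most $\ep K$ with probability tending to one, and it suffices to prove
\begin{equation}\label{eq:goal}
P(S^*>5\ep K)\le\exp\{-(1-\vartheta^2-o(1))D_n\}.
\end{equation}
For nondecreasing $g\ge0$, apply Lemma \ref{lem:groth} to $g(U)-g(0)$ and $g(U')-g(0)$.
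This gives
\begin{equation}\label{eq:step}
Eg(U)g(U')\le Eg(S_{I'})Eg(S_{I''})+\rho_k\|g(S_{I'})\|_2\|g(S_{I''})\|_2.
\end{equation}

Let $M_k(\lambda)=\max_{|I|=2^k}E\exp(\lambda S_I/2^k)$.
By \eqref{eq:step},
\[
M_k(\lambda)\le M_{k-1}(\lambda/2)^2+\rho_kM_{k-1}(\lambda).
\]
Put $\lambda_0=1$, $\lambda_k=\lambda_{k-1}+\min\{\lambda_{k-1},(a\vartheta/4)\log n\}$, and $\ep_k=2\ep+kn^{-a\vartheta/4}$.
We claim that $M_k(\lambda_k)\le e^{\ep_k\lambda_k}$.
This is clear for $k=0$.
In the induction step, the first term is at most $e^{\ep_{k-1}\lambda_k}$ by Jensen's inequality.
The second is at most $\rho_ke^{\lambda_k-\lambda_{k-1}}e^{\ep_{k-1}\lambda_k}\le n^{-a\vartheta/4}e^{\ep_{k-1}\lambda_k}$.
The claim follows.

For $k\ge k_1:=\lceil\sqrt{\log n}\rceil$ we have $\lambda_k\ge c(\log n)^{3/2}$ and $\ep_k\le3\ep$.
Therefore
\begin{equation}\label{eq:crude}
P(S_I>4\ep2^k)\le n^{-a}\qquad(|I|=2^k,\ k\ge k_1).
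\end{equation}

Now put $h=(\log n)^{3/2}$, $x=2a/\sqrt{\log n}$, and $V_k=\max_{|I|=2^k}E(S_I/2^k-4\ep)_+^h$.
For $y,z\ge0$,
\[
\Bigl(\frac{y+z}2\Bigr)^h\le e^{-hx/2}(y^h+z^h)+e^{hx^2}(yz)^{h/2}.
\]
Indeed, the first term suffices if $\min(y,z)\le(1-x)\max(y,z)$, and the second suffices otherwise.
Take $y=(U/2^{k-1}-4\ep)_+$, and define $z$ likewise from $U'$.
For $k>k_1$, the bounds \eqref{eq:step} and \eqref{eq:crude} and the Cauchy--Schwarz inequality give $E(yz)^{h/2}\le2\rho_kV_{k-1}$.
Since $e^{-hx/2}=n^{-a}$, we obtain $V_k\le4e^{hx^2}\rho_kV_{k-1}$.
As $V_{k_1}\le1$,
\[
\log(\ep^{-h}V_L)\le-a\sum_{k_1<k\le L}\log(m2^k)+O(h)=-(1-\vartheta^2)D_n+O(h).
\]
Markov's inequality yields \eqref{eq:goal}.
\end{proof}

\subsection{Proofs for Subsection \ref{sub:2}.}\label{sub:4}
\begin{proof}[Proof of Lemma \ref{lem:rank}]
(i) Given the environment, the same linear rule acts on every particle.
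The vectors $\bm\xi_t$, $t\in J$, are linear combinations of the stack preceding $J$ and of those $\bm\eta_t$, $t\in J$, for which $k_t=d+1$.
This proves (i).

For the rest of the proof, call the entries $\bm b_1,\dots,\bm b_d$ of the stack at time $0$ the \emph{originals}.
Regard them and the $\bm\eta_t$, $t\ge1$, as linearly independent symbols.
Every later stack then consists of $d$ linearly independent formal combinations, determined by the environment.
Spans are always taken in this formal sense.

(ii) \emph{Step 1: reduction to $d$ vectors.}
Put $t_0=0$.
For $1\le i\le d$, let $t_i$ be the first $t>t_{i-1}$ with $k_t\ge i$, and put $\bm\zeta_i=\bm\xi_{t_i}$.
By induction, from time $t_i$ until just before $t_{i+1}$, the stack consists of an invertible linear transform of $(\bm\zeta_1,\dots,\bm\zeta_i)$, followed by $d-i$ originals in their initial order.
The transform is determined by the steps at times other than $t_1,\dots,t_i$.
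It does not affect the conditional law of $\bm\zeta_{i+1}$, because the coefficients at time $t_{i+1}$ are uniform.

Thus $(\bm\xi_t)_{t\ge1}$ is a function of $\bm\zeta=(\bm\zeta_1,\dots,\bm\zeta_d)$ and of randomness independent of $(\bm b,\bm\zeta)$.
By the Markov property of the stack, $\rho(1)\le\rho(\sigma(\bm b),\sigma(\bm\zeta))$.

\emph{Step 2: reduction to one particle.}
For $y,y'\in\mathbb F_3^d$, write $y\sim y'$ if $\sum_ky_k\bm b_k=\sum_iy'_i\bm\zeta_i$ formally.
This relation is a random partial bijection, and it matches $0$ with $0$.
Let $\mathsf K$ be the matrix with entries $P(y\sim y')$, for $y,y'\ne0$.

Both $\bm b$ and $\bm\zeta$ are uniform on $(\mathbb F_3^d)^{\mathcal N}$.
The characters $\chi_Y$ of this group are indexed by finitely supported families $Y=(y_\iota)$, and
\[
E\,\chi_Y(\bm b)\overline{\chi_{Y'}(\bm\zeta)}=P(y_\iota\sim y'_\iota\text{ for all }\iota).
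\]
Let $F(\bm b)$ and $G(\bm\zeta)$ be centered, and enumerate $\mathcal N$.
Let $F_\iota(y)$ be the $l_2$-norm of the Fourier coefficients of $F$ over those $Y$ whose first nonzero component is $y_\iota=y$.
Define $G_\iota(y')$ likewise.
Matched families have their first nonzero components at the same $\iota$.
Apply the Cauchy--Schwarz inequality for each realization of $\sim$, and then average.
This gives
\[
|EFG|\le\sum_\iota\sum_{y,y'\ne0}\mathsf K(y,y')F_\iota(y)G_\iota(y')\le\|\mathsf K\|_{\rm op}\|F\|_2\|G\|_2.
\]

\emph{Step 3: symmetry.}
Let $\mathcal V_k$ be the span of $\bm b_1,\dots,\bm b_k$, and let $\mathcal V'_i$ be the span of $\bm\zeta_1,\dots,\bm\zeta_i$.
A step of depth $k$ chooses a uniform element of the span of the first $k$ entries outside the span of the first $k-1$.
The new chain of spans depends only on this element and on the old chain.
So the law of the formal sequence is invariant under the invertible maps that preserve every $\mathcal V_k$ and fix the $\bm\eta_t$.
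These maps act transitively on $\mathcal V_k\setminus\mathcal V_{k-1}$.

Also, given $\bm\zeta_1,\dots,\bm\zeta_{i-1}$ and $\mathcal V'_i$, the vector $\bm\zeta_i$ is uniform on $\mathcal V'_i\setminus\mathcal V'_{i-1}$.
Hence $\sum_hy'_h\bm\zeta_h$ has the same law as $\bm\zeta_i$ whenever the last nonzero entry of $y'$ is the $i$-th.

Partition $\mathsf K$ into blocks according to the positions $(k,i)$ of the last nonzero entries of $y$ and $y'$.
By these two facts each block is constant, and its norm is
\begin{equation}\label{eq:block}
3^{(i-k)/2}P(\bm\zeta_i\in\mathcal V_k\setminus\mathcal V_{k-1})
\le\tfrac32E\bigl[(3^{N_i}-1)3^{-(k+i)/2}\bigr],\qquad N_i:=\dim(\mathcal V_k\cap\mathcal V'_i).
\end{equation}

\emph{Step 4: the intersection.}
Fix $k$.
Call $i$ a \emph{hit} if the entry at depth $k_{t_i}$ is an original of index at most $k$, and a \emph{miss} otherwise.
Order the symbols by index, with the $\bm\eta_t$ after the originals.
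Modulo $\mathcal V'_{i-1}$, the vector $\bm\zeta_i$ has a representative whose leading symbol is the entry at depth $k_{t_i}$.
These symbols are distinct, so $N_i$ is the number of hits up to $i$.
With $z_i=k-N_i$, we have
\[
3^{N_i-(k+i)/2}=3^{-(z_i+i-N_i)/2}\le U_i:=3^{-(\min(z_i,R)+i-N_i)/2}.
\]

Just before time $t_i$, the remaining originals of index at most $k$ occupy at most $z_{i-1}$ consecutive places, starting at place $i$.
So the conditional probability of a hit is at most $1-(2/3)^{z_{i-1}/R}$.
A miss multiplies $U$ by $3^{-1/2}$.
If $z_{i-1}>R$, a hit leaves $U$ unchanged.
Otherwise a hit multiplies $U$ by $3^{1/2}$ and has probability at most $1/3$.
Since $\frac133^{1/2}+\frac233^{-1/2}<1$, the sequence $(U_i)$ is a supermartingale.

For $k\ge R$, the expectation in \eqref{eq:block} is therefore at most $U_0=3^{-R/2}$.
For $k<R$, a hit at $h$ requires $2R<k_{t_h}\le h+k-1$, so the first $R$ indices are misses.
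Then $U_i\le3^{-R/2}$ whenever $N_i\ge1$, and the same bound holds.
Summing over the $d^2$ blocks proves (ii).

(iii) The conditional laws of $(\bm\xi_t)_{t\le0}$ and $(\bm\xi_t)_{t\ge l}$ given the environment depend on disjoint parts of it.
The two sequences are conditionally independent if the spans of the stacks at times $0$ and $l$ meet only in $0$.
So $\alpha(l)$ is at most the probability that these spans share a nonzero vector.

Fix a nonzero $y\in\mathcal V_d$.
Its \emph{level} is the least $j$ such that $y$ lies in the span of the first $j$ entries of the current stack, or $\infty$ if there is none.
The level $\infty$ is absorbing.
At a finite level $j$, a step acts as follows.
\begin{itemize}
\item If $k_t<j$, the level is unchanged.
\item If $k_t>j$, it becomes $j+1$, or $\infty$ if $j=d$.
\item If $k_t=j$, then $y$ is a nonzero multiple of $\bm\xi_t$ plus a uniform combination of the previous first $j-1$ entries.
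So the level drops by an amount $\Delta\ge0$ with $P(\Delta\ge i)\le3^{-i}$, and $E2^\Delta\le2$.
\end{itemize}
Since $R\ge2$, we have $P(k_t=j)\le P(k_t>j)/4$.
One step therefore multiplies the mean of $2^{-\mathrm{level}}$ by at most
\[
1-\tfrac12P(k_t>j)+P(k_t=j)\le1-\delta/4.
\]
Thus the level is finite at time $l$ with probability at most $2^de^{-\delta l/4}$.
A union bound over $y$ proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
Let $F$ and $G$ be indicators of events in $\sigma(\bm X_t,t\le0)$ and $\sigma(\bm X_t,t\ge l)$.
We show that $\Cov(F,G)=o(l^{-a})$ as $n\to\infty$, uniformly in $l,F,G$ and $\bm\beta$.

\emph{Step 1: conditioning on the segments.}
Let $\mathcal Y$ record all segments and tickets.
In Model I, $\Cov(F,G\mid\mathcal Y)=0$.
In Model II, Lemma \ref{lem:rank} gives
\[
|\Cov(F,G\mid\mathcal Y)|\le\min\{2d^2T^{-a'},\,6^de^{-l/(6T)}\}=o(l^{-a}).
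\]
Here $d=O(\log^2n)$, and we use the first bound for $l\le T\log^3n$ and the second otherwise.

Let $A_j(t)$ be the ticket held by coordinate $j$ at time $t$, or $\emptyset$ in a private segment.
The particles are exchangeable.
So $E[F\mid\mathcal Y]$ and $E[G\mid\mathcal Y]$ depend only on the restrictions of $\mathcal Y$ to $t\le0$ and to $t\ge l$, respectively.
Since private lengths are geometric, $A(t)=(A_j(t))_j$ is a Markov state for $\mathcal Y$.
It remains to bound
\[
\Cov(\varphi,\psi),\qquad\varphi=E[F\mid A(0)],\quad\psi=E[G\mid A(l)].
\]

Whatever $A_j(t)$ is, the probability that $A_j(t+n)\ne\emptyset$ is at most $qw/\varpi\le1/2$.
Coupling each coordinate gives $|\Cov(\varphi,\psi)|\le p2^{-\lfloor l/n\rfloor}$.
This settles the case $l\ge n^2$.
From now on $l<n^2$, so negligible terms are $o(l^{-a})$.

\emph{Step 2: recent tickets are invisible.}
The \emph{age} of a group or segment containing time $0$ is the number of its times $t\le0$.
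Let $\bar A$ be $A(0)$ with the tickets of age at most $T$ replaced by $\emptyset$, and let $\bar\varphi=E[F\mid\bar A]$.
We claim that $\|\varphi-\bar\varphi\|_2$ is negligible.

In Model I, let $\Xi=(f_t)$.
In Model II, let $\Xi$ consist of the environment and the sequences of the signal and group particles.
Since $\Xi$ is independent of $\mathcal Y$, Jensen's inequality gives $\|\varphi-\bar\varphi\|_2^2\le E\varrho^2$.
Here $\varrho$ is the maximal correlation between $A(0)$ and $(\bm X_t)_{t\le0}$, conditionally on $(\bar A,\Xi)$.
Under this conditioning the coordinates are independent.
The maximal correlation of a collection of independent pairs is the largest of the individual ones (Witsenhausen, 1975).
So it suffices to treat one background coordinate $j$ with $\bar A_j=\emptyset$.

Let $O$ consist of the age $b$ of its current segment and its last $b$ observations.
In Model II we enlarge $O$ by revealing the factor terms and the noise terms separately.
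Given $O$, the earlier observations of coordinate $j$ are independent of $A_j(0)$, by the renewal property.

For a ticket $x$ of age $b\le T$, let $L_x$ be the likelihood ratio of these data under $x$, relative to their law $Q_b$ in a private segment.
By \eqref{eq:private},
\[
P(A_j(0)\ne\emptyset\mid O)\le4n\varpi\sum_{x'\text{ of age }b}L_{x'}.
\]
Put
\[
\Gamma=\max_{b\le T}\ \max_{x\text{ of age }b}\ \varpi\sum_{x'\text{ of age }b}E_{Q_b}[L_xL_{x'}].
\]
Let $g$ be a function of $A_j(0)$ with $g(\emptyset)=0$.
By the Cauchy--Schwarz inequality,
\[
E\bigl[E(g\mid O)^2\bigr]\le E\bigl[g^2P(A_j(0)\ne\emptyset\mid O)\bigr]\le4n\Gamma Eg^2\le8n\Gamma\Var g.
\]
The last step holds because $\emptyset$ has probability at least $1/2$.
Thus $\varrho^2\le\min(1,8n\Gamma)$.

To bound $\Gamma$, note that the likelihood ratio of $N(z,1)$ to $N(0,\sigma_0^2)$ has second moment
\[
\sigma_0^2(2\sigma_0^2-1)^{-1/2}e^{z^2/(2\sigma_0^2-1)}=1+O\bigl(z^2+(1-\sigma_0^2)^2\bigr),\qquad |z|\le1.
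\]
In Model I this gives $E_{Q_b}[L_xL_{x'}]\le C$, and so $\Gamma\le Cw$.

In Model II, let $\mathcal C_b$ be the subspace in Lemma \ref{lem:rank}(i) for $J=[1-b,0]$.
Then
\[
E_{Q_b}[L_xL_{x'}]\le C|\mathcal C_b|\,1\{x\text{ and }x'\text{ have the same signed sequence on }J\}.
\]
We use twice the fact that a binomial variable exceeds $y$ with probability at most $2^{-y}$ if $y$ is at least six times its mean.
First, outside a negligible event, at most $(\log n)^{3/2}$ of the last $T$ depths equal $d+1$.
Then, for all $b\le T$,
\[
\log|\mathcal C_b|\le5a'(\log T)^2+o(\log^2n)\le0.62\,a\log^2n.
\]
On the other hand, $\kappa>1-\vartheta^2\ge8/9$ gives $\log p\ge0.64\,a\log^2n$.
So $\varpi|\mathcal C_b|$ is negligible.

Second, given the environment, the $\bar\nu_b$ tickets of age $b$ with a given sign have i.i.d.\ uniform sequences in $\mathcal C_b$.
By a union bound, outside a negligible event no sequence occurs more than $6\bar\nu_b/|\mathcal C_b|+n$ times among them, for any $b\le T$ and either sign.
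Then $\Gamma\le C(w+n\varpi\max_b|\mathcal C_b|)$, which is negligible.
This proves the claim.

Define the \emph{residual life} at time $l$ as the number of times $t\ge l$.
Let $\bar A'$ be $A(l)$ with the tickets of residual life at most $T$ replaced by $\emptyset$, and let $\bar\psi=E[G\mid\bar A']$.
The same argument, with the end of the current segment in place of its start, shows that $\|\psi-\bar\psi\|_2$ is negligible.

\emph{Step 3: old groups are interchangeable.}
The pairs $(\bar A_j,\bar A'_j)$ are independent over $j$.
Reveal them in turn, and let $\Delta_j$ and $\Delta'_j$ be the martingale differences of $\bar\varphi$ and $\bar\psi$.
Then $\Cov(\bar\varphi,\bar\psi)=\sum_jE\Delta_j\Delta'_j$.

Fix $j$.
Regard $\Delta_j$ as a centered function of $\bar A_j$ with values in the $L^2$-space of the preceding pairs.
Put $g(x)=\Delta_j(x)-\Delta_j(\emptyset)$, and define $g'$ likewise from $\Delta'_j$.
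Then
\[
E\Delta_j\Delta'_j=E\langle g(\bar A_j),g'(\bar A'_j)\rangle-\langle Eg,Eg'\rangle.
\]
Moreover $(E\|g\|)^2\le wE\|g\|^2$, and hence $E\|g\|^2\le2E\Delta_j^2$.
The same holds for $g'$.
Two given distinct tickets are held at times $0$ and $l$ with probability at most $\varpi q\le2n\varpi^2$.
Therefore
\[
|E\Delta_j\Delta'_j|\le\varpi\sum_x\|g(x)\|\,\|g'(x)\|+Cnw\|\Delta_j\|_2\|\Delta'_j\|_2,
\]
where $x$ runs over the tickets with age $b>T$ at time $0$ and residual life $b'>T$ at time $l$.

The joint law of $A(0)$ and $(\bm X_t)_{t\le0}$ is unchanged if we permute the groups of a given age, whatever their future lifetimes.
Consequently $\|g(x)\|$ depends only on the age and the sign of $x$.
In the same way, $\|g'(x)\|$ depends only on the residual life and the sign.
For each sign there are $\bar\nu_b$ tickets of age $b$, there are $\bar\nu_{b'}$ of residual life $b'$, and there are $\nu_{b+b'+l-1}$ with both properties.
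The Cauchy--Schwarz inequality, first over $(b,b')$ and the sign and then over $j$, gives
\[
|\Cov(\bar\varphi,\bar\psi)|\le2H_l+Cnw,\qquad
H_l^2:=\sum_{T<b,b'\le n}\frac{\nu_{b+b'+l-1}^2}{\bar\nu_b\bar\nu_{b'}}.
\]

Let $t=b+b'+l-1\le n$, so that $t\ge\max(l,2T)$.
Since $\Phi$ is increasing and concave on $[e,\infty)$,
\[
\frac{\nu_t^2}{\nu_b\nu_{b'}}\le4e^{-2\{\Phi(t)-\Phi(t/2)\}}\le4(t/2)^{-2a'}.
\]
Also $\nu_b/\bar\nu_b\le\log(\bar\nu_b/\bar\nu_{b+1})$ for $b<n$, so $\sum_{b\le n}\nu_b/\bar\nu_b\le1+\log\bar\nu_1=O(\log^2n)$.
It follows that
\[
H_l\le C(\log n)^2\max(l,T)^{-a'}=o(l^{-a}).\qedhere
\]
\end{proof}

\subsection{Proofs for Sections \ref{sec:3}--\ref{sec:5}.}\label{sub:5}
\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Upper bound.}
For $j\le p$, consider the block statistics
\[
|(W_i)_{jj}|,\qquad |(W_i)_{jk}|\ \ (k\in S),\qquad|(W_i\bm v)_j|,\qquad
\Bigl(\frac1s\sum_{k\in S}(W_i)_{jk}^2\Bigr)^{1/2}.
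\]
There are at most $p(s+3)$ of them.
By \eqref{eq:var}, each exceeds $\tau$ with probability at most $\ep$.
By Lemma \ref{lem:count}, with probability tending to one, each exceeds $\tau$ in at most $7\ep K<K/4$ blocks.
We work on this event.

Let $\bm u$ be a unit vector supported in $S$, and split it into its components along and orthogonal to $\bm v$.
The last two statistics give
\begin{equation}\label{eq:Psi}
\|\Psi(\bm u)-\theta(\bm u^\top\bm v)\bm v\|_\infty\le\tau\bigl(1+\sqrt{s\,\ell(\bm u)}\bigr).
\end{equation}
Suppose next that $\|\bm y-z\bm v\|_\infty\le b$ with $|z|>2\sqrt s\,b$.
Thresholding $\bm y$ at $b$ leaves a vector supported in $S$ and within distance $2\sqrt s\,b$ of $z\bm v$.
Hence
\begin{equation}\label{eq:thr}
\ell(\mathcal T_b\bm y)^{1/2}\le2\sqrt s\,b/|z|.
\end{equation}

Since $\vartheta>2\gamma$, we may assume $s\tau\le1/12$.
The diagonal statistics give $\theta v_{j_0}^2\ge\theta/s-2\tau\ge\theta/(2s)$.
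So $j_0\in S$, and therefore $\|\Psi(\bm e_{j_0})-\theta v_{j_0}\bm v\|_\infty\le\tau$.
By \eqref{eq:thr}, $\ell(\bm u_0)^{1/2}\le r_0\le1/4$.

We have $r_{t+1}\le3\sqrt s\,\tau+r_t/4$, so $r_t\le1/2$ for all $t$.
By induction, \eqref{eq:Psi} and \eqref{eq:thr} show that $\bm u_t$ is supported in $S$ and that
\[
\ell(\bm u_t)^{1/2}\le r_t\le4\sqrt s\,\tau+4^{-t}.
\]
Thus $\ell(\hat{\bm v})\le Csn^{-\vartheta}$.

\emph{Lower bound.}
Take any $\vartheta\in(\sqrt{1-\kappa},1)$.
Use Model I with
\[
T=\lfloor n^\vartheta\rfloor,\qquad\mu^2=1/T,\qquad\sigma_0^2=1-w\mu^2/(1-w).
\]
Choose $s-1$ disjoint subsets of $\{2,\dots,p\}$, each of size $Q=\lfloor(p-1)/(s-1)\rfloor$.
Draw $J_h$ uniformly from the $h$-th subset, independently over $h$, and put $\bm\beta=\bm e_1+\mu\sum_h\bm e_{J_h}$.
Then $\Sigma_0=I_p+\bm\beta\bm\beta^\top$ with $1\le\|\bm\beta\|_2^2\le2$.
By Proposition \ref{prop:mix}, the process belongs to $\cS$.

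There are $\nu_n=n$ groups with lifetime $[1,n]$.
A background coordinate holds a positive ticket of one of them with probability $n\varpi$, and it then behaves on $[1,n]$ exactly like $J_h$.
In each subset, reveal the set formed by these coordinates and $J_h$.
Given these sets and the data, $J_h$ is uniform on its set.
So any guess of $J_h$ is correct with probability at most
\[
E\frac1{1+\mathrm{Bin}(Q-1,n\varpi)}\le\frac1{Qn\varpi}\le\frac8n.
\]

Given an estimator $\hat{\bm v}$, guess the coordinate with the largest $|\hat v_j|$ in each subset.
With probability tending to one, at least half of these guesses are wrong.
Each wrong guess contributes at least $\mu^2/4$ to $\|\hat{\bm v}\pm\bm v\|_2^2$, and $\ell(\hat{\bm v})\ge\frac12\min_\pm\|\hat{\bm v}\pm\bm v\|_2^2$.
Hence $\cR(\cS)\ge(s-1)/(16T)$.
Letting $\vartheta$ tend to $\sqrt{1-\kappa}$ in both bounds completes the proof.
\end{proof}

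\begin{proof}[Proof of Theorem \ref{thm:main}]
The class $\cS$ grows with $s$, so we may replace $s$ by $\min(s,\lfloor n^{1/6}\rfloor)$.
Use Model II with
\[
T=s^2,\qquad \mu^2=4/s,\qquad\sigma_0^2=1-\mu^2/(1-w),\qquad\bm\beta=\mu\bm u,\quad\bm u\in\{-1,0,1\}^p.
\]
Here $\vartheta=2\gamma\le1/3$, $1-\vartheta^2<\kappa$ and $T(1-\sigma_0^2)^2=O(1)$, so Proposition \ref{prop:mix} applies.
Background coordinates have variance one, so $\Sigma_0=I_p+\mu^2\bm u\bm u^\top$.
Thus the process belongs to $\cS$, with $\bm v=\bm u/\|\bm u\|_2$, whenever
\begin{equation}\label{eq:size}
s/3\le\|\bm u\|_2^2\le s.
\end{equation}

Draw the entries of $\bm u$ independently, equal to $+1$ and $-1$ with probability $\varpi'=\varpi/(1+2\varpi)$ each.
Since $s\to\infty$, condition \eqref{eq:size} holds with probability tending to one.

Put $\bm u^{(0)}=\bm u$.
Let $\bm u^{(1)},\dots,\bm u^{(n)}$ be the signed membership vectors of the $n$ groups with lifetime $[1,n]$.
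Under the prior, a coordinate holds a given ticket with probability $(1-2\varpi')\varpi=\varpi'$.
On $[1,n]$, the members of these groups obey the same equation as the signal coordinates, and the particles are exchangeable.
So $\bm u^{(0)},\dots,\bm u^{(n)}$ are exchangeable given the data.
Their supports are disjoint.
With the convention $0/0=0$, Bessel's inequality gives
\[
E\frac{(\hat{\bm v}^\top\bm u)^2}{\|\bm u\|_2^2}
=\frac1{n+1}E\sum_{h=0}^n\frac{(\hat{\bm v}^\top\bm u^{(h)})^2}{\|\bm u^{(h)}\|_2^2}\le\frac1{n+1}.
\]
Conditioning on \eqref{eq:size} yields a value of $\bm u$ with the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
For the first assertion, repeat the preceding proof with $\sigma_0=1$ and $T=\lfloor n^{1/3}\rfloor$.
Proposition \ref{prop:mix} applies because $\kappa>8/9$.
Background coordinates now have variance $1+\mu^2$.
The leading eigenvector is still $\bm u/\|\bm u\|_2$.
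The eigengap is $\mu^2(\|\bm u\|_2^2-1)$, which is at least $1$ under \eqref{eq:size} for $s\ge12$.
So the process belongs to $\cG$.

For the second assertion, take $\vartheta\in(2\gamma,\sqrt{1-2\kappa})$, and let $\tilde\Sigma$ be the entrywise median of the $\hat\Sigma_i$.
By Lemma \ref{lem:count} with $N=p^2$, all entries of $\tilde\Sigma-\Sigma_0$ are at most $\tau$ in absolute value, with probability tending to one.
A maximizer $\hat{\bm v}$ of $\bm u^\top\tilde\Sigma\bm u$ over the $s$-sparse unit vectors then satisfies
\[
\ell(\hat{\bm v})\le\bm v^\top\Sigma_0\bm v-\hat{\bm v}^\top\Sigma_0\hat{\bm v}\le2s\tau\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:other}]
(i) We follow the coupling argument of Lerasle and Oliveira (2011).
Take $\vartheta<1-\gamma$, and a $1/n$-net of the $s$-sparse unit vectors with at most $(3np)^s=e^{o(K)}$ elements.
By the lemma of Berbee (1979), there are independent copies of the $K$ blocks, each differing from its original with probability at most $\beta(m)$.
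With probability tending to one, at most $\ep K$ of them differ.

Apply Hoeffding's inequality to the copies, and take a union bound over the net.
With probability tending to one, $|\med_i\bm u^\top W_i\bm u|\le\tau$ for all $\bm u$ in the net.
A maximizer of $\med_i\bm u^\top\hat\Sigma_i\bm u$ over the net then has loss at most $2\tau+C/n$.

(ii) Take $\vartheta<\sqrt{1-\kappa}$, and apply Lemma \ref{lem:count} to the $p$ statistics $|(W_i\bm u)_j|$.
With probability tending to one, $\|\Psi(\bm u)-\theta(\bm u^\top\bm v)\bm v\|_\infty\le\tau$.
By \eqref{eq:thr}, the risk is at most $16s\tau^2$, a bound that is trivial when $16s\tau^2\ge1$.
\end{proof}

\section*{References.}
\begin{small}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43.
\item Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre, Amsterdam.
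\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{Proc. COLT}.
\item Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. \emph{Ann. Statist.} 41.
\item Bradley, R. C. (1990). On $\rho$-mixing except on small sets. \emph{Pacific J. Math.} 146.
\item Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.} 41.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13.
\item Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Fujimori, K., Goto, Y., Liu, Y. and Taniguchi, M. (2021). Sparse principal component analysis for high-dimensional stationary time series. arXiv:2109.00299.
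\item Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104.
\item Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.
\item Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.
\item Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. \emph{Ann. Statist.} 41.
\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151.
\item Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49.
\item Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. \emph{Ann. Probab.} 23.
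\item Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.} 41.
\item Wang, T., Berthet, Q. and Samworth, R. J. (2016). Statistical and computational trade-offs in estimation of sparse principal components. \emph{Ann. Statist.} 44.
\item Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28.
\item Wong, K. C., Li, Z. and Tewari, A. (2020). Lasso guarantees for $\beta$-mixing heavy-tailed time series. \emph{Ann. Statist.} 48.
\item Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.
\end{list}
\end{small}
\end{document}
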